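# Sparse Approximation Becomes Stable with Random Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shallow networks, boosted ensembles and kernel expansions approximate a target with a few atoms from a dictionary. Letting the atoms depend on the target improves accuracy, but the usual selection rules are discontinuous. We ask how much accuracy is lost when the approximation must be Lipschitz in the target. For every bounded dictionary in a Hilbert space, we construct a map with Lipschitz constant arbitrarily close to one whose outputs use $O(n\log^6 n)$ atoms. Its error on the symmetric convex hull of the dictionary is at most 13 times the $n$-th entropy number of that hull. This determines the optimal exponent of stable sparse approximation for every compact dictionary, with no smoothness or incoherence assumption. For finite dictionaries we prove a stable form of Maurey's lemma whose sparsity is optimal up to a doubly logarithmic factor. The main tool is an exponential bound on the number of near-ties in a Lasso with random thresholds.

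## 1 Introduction

A dictionary is a set of simple functions, called atoms, such as neurons, trees or kernel sections. The natural targets for a dictionary form its symmetric convex hull. When the atoms have norm at most one, every such target is within $k^{-1/2}$ of a combination of $k$ atoms [1–3]. Faster rates hold when the hull has small metric entropy [4, 5].

These guarantees choose the atoms separately for each target, by sampling or by greedy search. An arbitrarily small change in the target can then make the approximation jump. Fixing the atoms in advance removes the jumps, but can increase the error by a factor $\sqrt k$ [4]. Cohen, DeVore, Petrova and Wojtaszczyk [6] showed that some Lipschitz method attains the entropy rate, although its outputs need not be sparse. They raised the question of how classical nonlinear procedures comply with stability. DeVore, Hanin and Petrova [7] list the corresponding question for networks as unanswered.

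**Contributions.** We study this question for $k$-term approximation: "Can sparse expansions from an arbitrary dictionary be chosen stably and still attain the entropy rate?" The answer is yes, up to logarithmic factors in the number of atoms.

- (§4.1) We construct a Lipschitz map that is sparse on every input. It rests on two facts:
  - With exponentially distributed thresholds, the Lasso is exponentially unlikely to have many nearly active atoms at a given target, however correlated the atoms are.
  - A Lipschitz dimension reduction leaves so few distinguishable targets that one draw of the thresholds serves all of them.
- (§4.2) We show that a covering bound for the hull, at a single scale, supplies the structure this construction needs. This gives our main result, Theorem 2, and the optimal exponent for every compact dictionary.
- (§4.3) For $N$ atoms, we determine the worst-case price of stability up to a factor of order $\log\log N$ in the sparsity.

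**Outline.** Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the results and Section 5 concludes. The appendices discuss limitations and contain all proofs.

## 2 Related Work

**Sparse approximation and entropy.** Siegel and Xu [4] determine the entropy numbers and approximation rates for shallow networks with powers of the ReLU. For an arbitrary dictionary, Li and Siegel [5] bound the error of the orthogonal greedy algorithm by the entropy numbers of the hull.

These results do not control how the approximation varies with the target. We obtain the entropy bound with a Lipschitz map, and use the volume argument of [5] as a first step.

**Continuous and stable approximation.** Kainen, Kůrková and Vogt [8] show that a continuous map into a nontrivial finite union of finite-dimensional subspaces of $L_p$, $1<p<\infty$, cannot stay within an additive constant of the best error. DeVore, Howard and Micchelli [9] give topological lower bounds for continuous methods. The closest result to ours is that of [6]: in a Hilbert space, a Lipschitz encoder and decoder with $26n$ parameters attain three times the $n$-th entropy number.

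Their decoder is an abstract Lipschitz extension with no relation to a dictionary. We use it as a preprocessing step and show how to make the final output sparse.

**Randomized convex programs.** The Lasso fit is nonexpansive in the response [10], while standard bounds on its support involve eigenvalues of the design [11]. Random penalty weights appear in stability selection [12], and exponential perturbations in online learning [13]. Changing variables through optimality conditions is familiar from objective perturbation in differential privacy [14].

We compare two such changes of variables to count near-ties, without any eigenvalue condition.

**Geometry of convex hulls.** We use Talagrand's majorizing measure theorem [15] and Pisier's method for bounding the linear part of a function of a Gaussian vector [16]. Milman and Szarek [17] bound the local mean width of a convex hull by its covering numbers, up to logarithms. Lemma 6 is an estimate of that kind, which we prove in the form we need.

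## 3 Problem Setup

**Notation.** Let $H$ be a real Hilbert space with closed unit ball $B$. We write $P_S$ for the metric projection onto a closed convex set $S$, which is 1-Lipschitz, and $Q_F=I-P_F$ for a subspace $F$. For a bounded set $S$ in a finite-dimensional subspace, the Gaussian width is $W(S)=\mathbb E\sup_{v\in S}\langle g,v\rangle$, with $g$ standard Gaussian in that subspace.

We fix $\gamma\in(1,2]$. Positive constants $C,c$ depend only on $\gamma$ and may change between lines. Throughout, $n\ge1$ is an integer and $L=\log(en)$.

**Dictionaries.** A dictionary is a bounded set $D\subset H$ containing a nonzero vector. Let $K$ be the closed convex hull of $D\cup-D$, and let $\Sigma_k(D)$ be the set of linear combinations of at most $k$ atoms. The entropy number $\varepsilon_n(K)$ is the infimum of the radii for which $2^n$ balls cover $K$.

**Stable schemes.** We add a sparsity requirement to the encoder–decoder model of [6].

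> **Definition 1.** A *stable $k$-term scheme* for $D$ is a map $\Phi=M\circ a$ such that $a:H\to\mathbb R^k$ is 1-Lipschitz, $M:\mathbb R^k\to H$ is $\gamma$-Lipschitz, and $\Phi(H)\subset\Sigma_k(D)$. Here $\mathbb R^k$ has the Euclidean norm. We write $\sigma_k^{\rm st}(D)$ for the infimum of $\sup_{f\in K}\|f-\Phi(f)\|$ over these schemes.

In particular, $\Phi$ is $\gamma$-Lipschitz on all of $H$.

**Weighted Lasso.** For $u_1,\dots,u_N\in H$, write $Uw=\sum_iw_iu_i$. If the $u_i$ are linearly independent and $\lambda\in\mathbb R^N$ is a vector of thresholds, let
$$w(f)=\operatorname*{argmin}_{w\ge0}\ \tfrac12\|f-Uw\|^2+\langle\lambda,w\rangle.$$
The residual is $r(f)=f-Uw(f)$, and the *slack* of atom $i$ is $s_i(f)=\lambda_i-\langle u_i,r(f)\rangle$. The minimizer is unique and is characterized by
$$w_i\ge0,\qquad s_i\ge0,\qquad w_is_i=0\qquad\text{for all }i.\tag{1}$$

## 4 Theoretical Results

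We first build a scheme for systems of vectors that satisfy three norm and size conditions. We then extract such a system from an arbitrary dictionary.

### 4.1 From Random Thresholds to Sparse Stable Schemes

Stability of the Lasso fit holds for any thresholds. The proofs for this subsection are in Appendix B.

> **Lemma 1.** The maps $f\mapsto Uw(f)$ and $f\mapsto r(f)$ are 1-Lipschitz. If $\lambda\in[\varepsilon^2,2\varepsilon^2]^N$ and $f\in\operatorname{conv}\{0,u_1,\dots,u_N\}$, then $\|r(f)\|\le2\varepsilon$ and $\|w(f)\|_1\le2$.

The difficulty is sparsity, because many correlated atoms can have zero slack together. We separate them by perturbing each threshold at its own scale.

> **Definition 2.** Let $m,\beta\ge1$ and $\varepsilon>0$. Vectors $u_1,\dots,u_N$ with levels $\ell_i\ge1$ are *$(m,\beta,\varepsilon)$-admissible* if, for some subspace $F$ with $\dim F\le m$:
>
> - (A1) $\sum_ie^{-\ell_i}\le m$;
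> - (A2) $\ell_i\|Q_Fu_i\|^2\le m\varepsilon^2$ for all $i$;
> - (A3) $\ell_i^3\|u_i\|^2\le\beta^2m\varepsilon^2$ for all $i$.

In the next two lemmas the system is admissible and linearly independent. With independent standard exponential variables $E_i$, set
$$\lambda_i=\varepsilon^2\Big(2-\frac{E_i}{\ell_i}\Big),\qquad\delta_i=\frac{\varepsilon^2}{20\ell_i},$$
and let $\mathcal B$ be the event that $\lambda_i\ge\varepsilon^2$ for all $i$.

> **Lemma 2 (near-ties are rare).** Fix $f\in\operatorname{conv}\{0,u_1,\dots,u_N\}$ and $z\in\mathbb R^N$. Let $\mathcal E_k(f,z)$ be the event that $s_i(f)\ge z_i-\delta_i$ for all $i$, and $|s_i(f)-z_i|\le\delta_i$ for at least $k$ indices. Then
> $$\Pr\big(\mathcal B\cap\mathcal E_k(f,z)\big)\le e^{5m-k/5}.$$

The vector $z$ represents the change in the scores $\langle u_i,r\rangle$ when the target moves. Few such vectors are needed for a small neighborhood.

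> **Lemma 3 (adapted from [18]).** There is a deterministic set $\mathcal Z\subset\mathbb R^N$ with $|\mathcal Z|\le e^{5m}$ such that, whenever $\|y\|\le\varepsilon/(20\beta)$, some $z\in\mathcal Z$ satisfies $|\langle u_i,y\rangle-z_i|\le\delta_i$ for all $i$.

Covering the original targets by such neighborhoods can be too expensive, so we first reduce the dimension.

> **Lemma 4 (adapted from [6, §4]).** Let $K_0$ be a nonempty compact convex set covered by $2^n$ balls of radius $\varepsilon$. There are $q\le Cn$, a 1-Lipschitz map $a_0:H\to\mathbb R^q$ and a $\gamma$-Lipschitz map $M_0:\mathbb R^q\to K_0$ such that $\Psi=M_0\circ a_0$ has error at most $3\varepsilon$ on $K_0$. For $0<\rho\le\varepsilon$, the set $\Psi(H)$ is covered by at most $(5\varepsilon/\rho)^{Cn}$ balls of radius $\rho$ centered in $K_0$.

A union bound now produces a single deterministic scheme.

> **Theorem 1.** Let $u_1,\dots,u_N$ be $(m,\beta,\varepsilon)$-admissible, not necessarily linearly independent. Let $K_0\subset\operatorname{conv}\{0,u_1,\dots,u_N\}$ be a nonempty compact convex set covered by $2^n$ balls of radius $\varepsilon$. Then $\{u_i\}$ has a stable $k$-term scheme with
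> $$k\le C\big(m+n\log(2\beta)\big)$$
> and error at most $6\varepsilon$ on $K_0$. Its decoder takes values in $\operatorname{span}\{u_i\}$.

### 4.2 Role of Entropy

A net of a general dictionary can have $2^n$ atoms. Giving them all the same level would make $m$ far larger than $n$. We instead use differences of atoms at many scales, and put the directions of large Gaussian width into $F$. The proofs are in Appendix C.

> **Definition 3.** A finite symmetric set $D'\ni0$ is *$(n,\varepsilon)$-reduced* if $|D'|\le2^{n+2}$, its elements have norm at most $5\varepsilon\sqrt n$, and $K'=\operatorname{conv}D'$ is covered by $2^n$ balls of radius $\varepsilon$.

Orthogonal projections preserve this property. In the next three lemmas, $D'$ is $(n,\varepsilon)$-reduced.

> **Lemma 5 (adapted from [15]).** Let $F$ be a finite-dimensional subspace, and let $A>0$ satisfy $W(Q_FD')\le A$. There are finitely many vectors $u_i$, each a multiple of a difference of two elements of $D'$, and levels $1\le\ell_i\le Cn$, such that
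> $$K'\subset\operatorname{conv}\{0,u_1,\dots,u_N\},\qquad u_i\in CL\,K',\qquad\sum_ie^{-\ell_i}\le1,\qquad\ell_i\|Q_Fu_i\|^2\le CA^2.$$

To find a good $F$, we alternate between a local bound on the width and a step that makes this bound global.

> **Lemma 6.** Suppose $A=W(D')\ge L\varepsilon\sqrt n$, and set $\varrho^2=L\varepsilon A/\sqrt n$. Then $W(K'\cap\varrho B)\le C\varrho\sqrt n$.

> **Lemma 7.** There is a subspace $F$ with $\dim F\le CnL$ and $W(Q_FD')\le CL^3\varepsilon\sqrt n$.

Combining these lemmas with Theorem 1 gives the main result.

> **Theorem 2.** For every dictionary $D$ and every $n\ge1$, there is a stable $k$-term scheme $\Phi$ with
> $$k\le Cn\log^6(en)\qquad\text{and}\qquad\sup_{f\in K}\|f-\Phi(f)\|\le13\,\varepsilon_n(K).$$

A converse follows from [6, (1.9)]. That inequality shows that if $\gamma$-Lipschitz encoders and decoders with $k$ parameters approximate a compact set with error $O(k^{-\alpha})$, then its entropy numbers are $O(n^{-\alpha})$. Our schemes are such pairs. Taking $n$ of order $k/\log^6k$ in Theorem 2 gives the other direction.

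> **Corollary 1.** Let $D$ be compact and $\alpha>0$. If $\varepsilon_n(K)=O(n^{-\alpha})$, then $\sigma_k^{\rm st}(D)=O(k^{-\alpha}\log^{6\alpha}k)$. If $\sigma_k^{\rm st}(D)=O(k^{-\alpha})$, then $\varepsilon_n(K)=O(n^{-\alpha})$.

Thus stable sparse approximation and entropy have the same exponent for every compact dictionary. Table 1 collects the guarantees for general dictionaries.

| Method | Atoms used | Lipschitz constant | Error on $K$ |
|---|---|---|---|
| Projection onto fixed atoms [5] | $n$ | $1$ | $O(\sqrt n\,\varepsilon_n)$ |
| Orthogonal greedy algorithm [5] | $n$ | discontinuous in general | $O(\varepsilon_n)$ |
| Abstract decoder [6] | no bound | $O(1)$ | $3\varepsilon_n$ |
| Theorem 2 | $O(n\log^6n)$ | any fixed $\gamma>1$ | $13\varepsilon_n$ |

*Table 1: Sparsity, stability and accuracy, with $\varepsilon_n=\varepsilon_n(K)$.*

### 4.3 Price of Stability

For a finite dictionary, Theorem 1 applies directly and is nearly sharp. The proofs are in Appendix D.

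> **Theorem 3.** Let $1\le n<N$ and $\ell=\log(2eN/n)$.
>
> (a) Every dictionary of $N$ atoms in $B$ has a stable $k$-term scheme with $k\le Cn\log(2\ell)$ and error at most $6\sqrt{\ell/n}$ on $K$.
>
> (b) For some dictionary of at most $N$ unit vectors, every continuous map $K\to\Sigma_n(D)$ has error at least $c\min\{1,\sqrt{\ell/n}\}$ on $K$.

So Maurey's rate $n^{-1/2}$ must lose a logarithm under continuity alone. Passing from continuity to a Lipschitz constant near one costs at most a further doubly logarithmic factor in sparsity.

Theorem 2 also compares stable with unrestricted approximation when the best rate is unknown.

> **Corollary 2.** Let $b,p,R\ge1$ and $0<\varepsilon\le1$. Suppose $D\subset B$ is covered by $(b/\delta)^p$ balls of radius $\delta$ for all $0<\delta\le1$. Suppose every $f\in K$ is within $\varepsilon$ of a combination of $j$ atoms whose coefficients have $\ell_1$ norm at most $R$. Then a stable scheme attains error $39\varepsilon$ on $K$ with at most $Cn\log^6(en)$ atoms, where $n\le Cpj\log(2bjR/\varepsilon)$.

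Finally, $\Phi$ can be applied to the output $\hat f$ of any learning algorithm. The result is $k$-sparse for every sample, and for $f\in K$,
$$\|\Phi(\hat f)-f\|\le\gamma\|\hat f-f\|+13\,\varepsilon_n(K).$$
The change in $H$ caused by replacing one training example grows by at most the factor $\gamma$.

## 5 Conclusion

In a Hilbert space, target-dependent selection of atoms is compatible with Lipschitz stability for every dictionary. The resulting expansions attain the entropy rate up to logarithmic factors, and no stable encoder–decoder pair has a better exponent. Convexity provides the stability, and random thresholds prevent too many atoms from being active together.

# Appendix

## A Discussion of Limitations

1. We do not claim that the power six in Theorem 2 is optimal, and Theorem 3 leaves a doubly logarithmic gap.
2. The construction uses large nets and Lipschitz extensions. We give no polynomial-time algorithm.
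3. Stability concerns the code $a(f)$ and the function $\Phi(f)$. We make no such claim for the individual coefficients or for the internal parameters of the atoms.
4. The proofs require a Hilbert norm and $\gamma>1$.

## B Random Thresholds to Sparsity: Technical Details

### B.1 Proof of Lemma 1

Use primes for the quantities belonging to a second target $f'$. By (1),
$$\langle r-r',U(w-w')\rangle=-\langle s-s',w-w'\rangle=\langle s,w'\rangle+\langle s',w\rangle\ge0.$$
Since $f-f'=(r-r')+U(w-w')$, we get $\|f-f'\|^2\ge\|r-r'\|^2+\|U(w-w')\|^2$.

Now let $f=Up$ with $p\ge0$ and $\|p\|_1\le1$. Comparing the objective at $w$ and at $p$ gives $\frac12\|r\|^2+\varepsilon^2\|w\|_1\le2\varepsilon^2$. ∎

### B.2 Proof of Lemma 2

We parametrize the thresholds by the solution in two ways and compare the Jacobians.

**First parametrization.** Let $G$ be the Gram matrix of the $u_i$, and let $b_i=\langle u_i,f\rangle$. Write $x=x^+-x^-$ for the decomposition of $x\in\mathbb R^N$ into positive and negative parts. For a positive definite matrix $\Gamma$, define
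$$\Lambda_\Gamma(x)=b+x^+-\Gamma x^-.$$
The equation $\Lambda_\Gamma(x)=\lambda$ says exactly that $x^-$ minimizes $\frac12w^\top\Gamma w+\langle\lambda-b,w\rangle$ over $w\ge0$, with gradient $x^+$ there. The minimizer exists and is unique, so $\Lambda_\Gamma$ is a piecewise affine bijection of $\mathbb R^N$. Its Jacobian determinant is the principal minor $\det\Gamma_T$, where $T=\{i:x_i<0\}$.

Put $\eta_i=\varepsilon^2/\ell_i$. The thresholds have density
$$p(\lambda)=\prod_i\eta_i^{-1}e^{(\lambda_i-2\varepsilon^2)/\eta_i}\,\mathbf 1\{\lambda_i\le2\varepsilon^2\}.$$
Hence $x=s(f)-w(f)$ has density $p(\Lambda_G(x))\det G_T$, and $x^+=s$, $x^-=w$.

**Second parametrization.** Let $\Delta=\operatorname{diag}(2m\eta_i)$, and define
$$h_i(t)=\min\{2\delta_i,\ (z_i+\delta_i-t)^+\},\qquad\Lambda'(x)=\Lambda_G(x)-\Delta x^--h(x^+).$$
Set $\varphi_i(t)=t$ for $t\le0$, and $\varphi_i(t)=t+h_i(0)-h_i(t)$ for $t>0$. Each $\varphi_i$ is an increasing bijection of $\mathbb R$ that preserves signs, and
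$$\Lambda'(x)=\Lambda_{G+\Delta}(\varphi(x))-h(0).$$
Thus $\Lambda'$ is also a piecewise affine bijection. With $\mathcal I=\{i:|x_i^+-z_i|\le\delta_i\}$, its Jacobian determinant is almost everywhere $\det(G+\Delta)_T\cdot2^{|\mathcal I\setminus T|}$.

Since $\Lambda'\le\Lambda_G$ coordinatewise,
$$p(\Lambda'(x))\ge p(\Lambda_G(x))\exp\Big(-2m\|x^-\|_1-\sum_i\frac{h_i(x_i^+)}{\eta_i}\Big).$$
Substituting $\lambda=\Lambda'(x)$ in $\int p=1$ therefore gives
$$\mathbb E\left[\frac{\det(G+\Delta)_T}{\det G_T}\,2^{|\mathcal I\setminus T|}\exp\Big(-2m\|w\|_1-\sum_i\frac{h_i(s_i)}{\eta_i}\Big)\right]\le1.\tag{2}$$

**The determinant ratio.** The ratio equals $\det(I+X^{-1})$, where $X$ is the Gram matrix of the vectors $u_i/\sqrt{2m\eta_i}$, $i\in T$. Splitting these vectors along $F$ and $F^\perp$ writes $X$ as a sum of two positive semidefinite matrices. The first has rank at most $m$. The second has trace at most $|T|/2$ by (A2).

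By Weyl's inequality, at most $m+|T|/2$ eigenvalues of $X$ exceed one. The ratio is therefore at least $2^{|T|/2-m}$.

**Conclusion.** On $\mathcal B\cap\mathcal E_k(f,z)$ we have $\|w\|_1\le2$ by Lemma 1. We also have $h_i(s_i)=0$ for $i\notin\mathcal I$, and $h_i(s_i)/\eta_i\le1/10$ for $i\in\mathcal I$. Since $|T|/2+|\mathcal I\setminus T|\ge|\mathcal I|/2$ and $|\mathcal I|\ge k$, the integrand in (2) is at least
$$2^{|\mathcal I|/2-m}\,e^{-4m-|\mathcal I|/10}\ge e^{k/5-5m}.$$
Markov's inequality completes the proof. ∎

### B.3 Proof of Lemma 3

For $\nu\in\mathbb Z^N$, let $S(\nu)=\sum_i\ell_i|\nu_i|$. For any levels $\ell_i\ge1$,
$$\sum_\nu e^{-S(\nu)}=\prod_i\Big(1+\frac{2e^{-\ell_i}}{1-e^{-\ell_i}}\Big)\le\exp\Big(4\sum_ie^{-\ell_i}\Big).\tag{3}$$
By (A1), at most $e^{5m}$ vectors $\nu$ satisfy $S(\nu)\le m$. For each of them put $y_\nu=\sum_j\nu_j\delta_ju_j/\|u_j\|^2$. Let $\mathcal Z$ consist of the vectors $(\langle u_i,y_\nu\rangle)_i$.

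Let $\rho=\varepsilon/(20\beta)$ and start from $y$ with $\|y\|\le\rho$. While some $i$ has $|\langle u_i,y\rangle|>\delta_i$, subtract $\operatorname{sign}(\langle u_i,y\rangle)\,\delta_iu_i/\|u_i\|^2$ from $y$. By (A3), this step lowers $\|y\|^2$ by at least
$$\delta_i^2/\|u_i\|^2\ge\rho^2\ell_i/m.$$
The process therefore stops, having subtracted in total some $y_\nu$ with $S(\nu)\le m$. The stopping condition is the required inequality. ∎

### B.4 Proof of Lemma 4

Replace the centers of the cover by their projections onto $K_0$. The balls still cover $K_0$. The Johnson–Lindenstrauss lemma gives a map $\bar a$ from these centers to $\mathbb R^q$, $q\le Cn$, with
$$\gamma^{-1}\|x-y\|\le\|\bar a(x)-\bar a(y)\|\le\|x-y\|.$$
By Kirszbraun's theorem, a Lipschitz map from a subset of one Hilbert space into another extends with the same constant. Extend $\bar a$ to $H$, and extend its inverse on the images of the centers to a $\gamma$-Lipschitz map $\bar M$ on $\mathbb R^q$. Put $a_0=\bar a\circ P_{K_0}$ and $M_0=P_{K_0}\circ\bar M$.

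The map $\Psi$ fixes every center, so its error on $K_0$ is at most $(1+\gamma)\varepsilon\le3\varepsilon$. The set $a_0(H)$ lies in $2^n$ balls of radius $\varepsilon$ in $\mathbb R^q$. Each of these is covered by $(5\varepsilon/\rho)^q$ balls of radius $\rho/\gamma$. Applying $M_0$ to the centers of the smaller balls gives the claimed cover. ∎

### B.5 Proof of Theorem 1

Suppose first that the $u_i$ are linearly independent. Take $\Psi$ from Lemma 4, and let $\mathcal N\subset K_0$ be the centers of its cover at radius $\rho=\varepsilon/(20\beta)$. Then $\log|\mathcal N|\le Cn\log(2\beta)$.

By (A1), $\Pr(\mathcal B)=\prod_i(1-e^{-\ell_i})\ge e^{-2m}$. Let $k$ be the least integer exceeding both $q$ and $60m+5\log|\mathcal N|$. Lemmas 2 and 3 give
$$\Pr\Big(\mathcal B\cap\bigcup_{f\in\mathcal N,\,z\in\mathcal Z}\mathcal E_k(f,z)\Big)\le|\mathcal N|\,e^{10m-k/5}<e^{-2m}.$$
We can thus fix thresholds for which $\mathcal B$ holds and none of these events occurs. Define $a=a_0$ and $M(y)=Uw(M_0(y))$. By Lemmas 1 and 4, these maps have the required Lipschitz constants, and $M\circ a$ has error at most $5\varepsilon$ on $K_0$.

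To check sparsity, take $f'\in\Psi(H)$ and $f\in\mathcal N$ with $\|f'-f\|\le\rho$. Lemma 1 gives $\|r(f')-r(f)\|\le\rho$. Since
$$s_i(f)-s_i(f')=\langle u_i,r(f')-r(f)\rangle,$$
some $z\in\mathcal Z$ satisfies $|s_i(f)-s_i(f')-z_i|\le\delta_i$ for all $i$.

As $s_i(f')\ge0$, we get $s_i(f)\ge z_i-\delta_i$ for all $i$. If $w_i(f')>0$, then $s_i(f')=0$, and so $|s_i(f)-z_i|\le\delta_i$. Because $\mathcal E_k(f,z)$ does not occur, $w(f')$ has fewer than $k$ nonzero entries.

For a general system, pass to $H\oplus\mathbb R^N$. Replace $u_i$ by the independent vectors $(u_i,\kappa e_i)$, replace $\varepsilon$ by $1.1\varepsilon$, and replace $K_0$ by
$$\{(Up,\kappa p):\ p\ge0,\ \|p\|_1\le1,\ Up\in K_0\}.$$
For small $\kappa>0$, all hypotheses hold with the same $m,\beta,n$ and $F$. Each $(f,0)$ with $f\in K_0$ is within $\kappa$ of the new set. Compose the resulting scheme with the inclusion of $H$ and the projection back onto $H$. Its error is at most $5.5\varepsilon+3\kappa$, which is at most $6\varepsilon$ for small $\kappa$. ∎

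## C Role of Entropy: Technical Details

### C.1 Proof of Lemma 5

Put $d(v,v')=\|Q_F(v-v')\|$. The majorizing measure theorem [15] provides sets $T_j\subset D'$, with $|T_0|=1$ and $|T_j|\le2^{2^j}$, such that
$$\max_{v\in D'}\sum_{j\ge0}2^{j/2}d(v,T_j)\le C\,W(Q_FD').$$
Let $J=\lceil\log_2(n+2)\rceil$. Replace $T_J$ by $D'$ and put $T_{-1}=\{0\}$. Let $\pi_jv$ be a nearest point to $v$ in $T_j$, with $\pi_Jv=v$. Since $D'$ is symmetric, $d(v,0)\le CA$ for every $v\in D'$. The triangle inequality then gives a constant $C_0$ with
$$\sum_{j=0}^J2^{j/2}d(\pi_jv,\pi_{j-1}v)\le C_0A.$$

For each index $i=(j,x,y)$ with $0\le j\le J$, $x\in T_j$ and $y\in T_{j-1}$, define
$$\omega_i=\frac{2^{j/2}d(x,y)}{2C_0A}+\frac1{2(J+1)},\qquad u_i=\frac{x-y}{\omega_i},\qquad\ell_i=2^{j+2}.$$
Summing along the chain of $v$ writes $v=\sum\omega_iu_i$ with $\sum\omega_i\le1$. This proves the inclusion of $K'$.

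The second term of $\omega_i$ gives $u_i\in4(J+1)K'$. The first gives $\ell_i\|Q_Fu_i\|^2\le16C_0^2A^2$. Finally, $\ell_i\le2^{J+2}\le Cn$ and
$$\sum_ie^{-\ell_i}\le\sum_{j\ge0}(2/e^2)^{2^{j+1}}<1.\qquad∎$$

### C.2 Proof of Lemma 6

Let $t=A^2/\varrho^2$. The hypothesis on $A$ and the definition of $\varrho$ give
$$t\ge n,\qquad\varrho\ge L\varepsilon,\qquad L\varepsilon\sqrt t=\varrho\sqrt n.\tag{4}$$
It suffices to bound the width of each finite subset of $K'\cap\varrho B$. Let $f(g)$ maximize $\langle g,\cdot\rangle$ on such a subset. Apply Lemma 5 with $F=\{0\}$, and write $f(g)=\sum_ip_i(g)u_i$ with $p\ge0$ and $\|p\|_1\le1$.

**Unbiased rounding.** Given $g$, draw independent Poisson variables $\nu_i$ with means $tp_i(g)/\ell_i$. Put
$$S=S(\nu)=\sum_i\ell_i\nu_i,\qquad\tilde f=\frac1t\sum_i\ell_i\nu_iu_i.$$
Then $\mathbb E[\tilde f\mid g]=f(g)$, so the width in question equals $\mathbb E\langle g,\tilde f\rangle$. Computing conditional variances gives
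$$\mathbb E\|\tilde f\|^2\le\varrho^2+\frac{\max_i\ell_i\|u_i\|^2}{t}\le C\varrho^2,\qquad\mathbb ES^2\le t^2+t\max_i\ell_i\le Ct^2.$$

We have $\tilde f\in\theta K'$ with $\theta=CLS/t$. Hence $\tilde f=\theta x+\xi$, where $x$ is one of the $2^n$ centers of the cover of $K'$ and $\|\xi\|\le\theta\varepsilon$. We take the centers in $K'$, and choose $x$ and $\xi$ as functions of $\nu$ alone.

**The center.** The direction of $x$ takes at most $2^n$ values. The maximum of $2^n$ squared standard Gaussians has expectation at most $Cn$. By Cauchy–Schwarz,
$$\mathbb E\langle g,\theta x\rangle\le C\sqrt n\,\big(\mathbb E\|\tilde f-\xi\|^2\big)^{1/2}\le C\sqrt n\,(\varrho+L\varepsilon).$$

**The remainder.** Let $\hat\xi(\nu)$ be the unit direction of $\xi(\nu)$, or zero if $\xi(\nu)=0$. Define
$$Y=\sup_\nu\Big(\langle g,\hat\xi(\nu)\rangle-2\sqrt{S(\nu)}\Big)^+.$$
The Gaussian tail bound and (3) give $\Pr(Y>y)\le\sum_\nu e^{-2S(\nu)-y^2/2}\le e^{4-y^2/2}$ for $y>0$. Thus $\mathbb EY^2\le C$, and
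$$\mathbb E\langle g,\xi\rangle\le CL\varepsilon\,\mathbb E\Big[\frac St\big(2\sqrt S+Y\big)\Big]\le CL\varepsilon\sqrt t.$$
Adding the two bounds and using (4) proves the lemma. ∎

### C.3 Proof of Lemma 7

Work in the span of $D'$. Suppose $A=W(D')\ge L\varepsilon\sqrt n$, and take $\varrho$ from Lemma 6. We first find a subspace $F$ of this span with
$$\dim F\le Cn,\qquad W(Q_FD')\le C_1L\varrho\sqrt n=C_1\big(L^3\varepsilon\sqrt n\,A\big)^{1/2},\tag{5}$$
for a constant $C_1\ge1$.

**A nonlinear decomposition.** Define the seminorm $|x|_*=\max_{v\in D'}\langle x,v\rangle$. By the minimax theorem,
$$Z(g):=\max_{f\in K'\cap\varrho B}\langle g,f\rangle=\min_y\big(|g-y|_*+\varrho\|y\|\big).$$
Let $y(g)$ be the minimizer of least norm. The function $Z$ is $\varrho$-Lipschitz, so its variance is at most $\varrho^2$. Lemma 6 then gives $\mathbb EZ^2\le C\varrho^2n$, and hence
$$\mathbb E|g-y(g)|_*\le C\varrho\sqrt n,\qquad\mathbb E\|y(g)\|^2\le Cn.$$
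The degree-one Hermite component of $y$ is $Tg$, where $T=\mathbb E[y(g)g^\top]$. In particular, $\|T\|_{\rm HS}^2\le Cn$.

**Extracting the linear part.** This step follows Pisier's method [16]. Let $d=\lceil\log_2n\rceil+1$. For polynomials $P$ of degree at most $d$, Bernstein's inequality gives $|P'(0)|\le2d\max_{[-1/2,1/2]}|P|$. By Hahn–Banach, some signed measure $\mu$ on $[-1/2,1/2]$, with total variation at most $2d$, satisfies $\int P\,d\mu=P'(0)$ for all these polynomials.

With $g'$ an independent copy of $g$, define
$$(\Pi\phi)(g)=\int\mathbb E_{g'}\,\phi\big(\tau g+\sqrt{1-\tau^2}\,g'\big)\,d\mu(\tau).$$
This operator multiplies the degree-$j$ Hermite component by $\int\tau^jd\mu$. The multiplier is one for $j=1$ and zero for all other $j\le d$. For $j>d$, it is at most $d2^{-d}\le d/n$ in absolute value. Consequently,
$$\Pi y=Tg+\zeta(g),\qquad\mathbb E\|\zeta\|^2\le Cd^2/n.$$

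Since $\Pi$ fixes linear maps, $g-Tg=\Pi(g-y)+\zeta$. Jensen's inequality gives $\mathbb E|\Pi\phi|_*\le2d\,\mathbb E|\phi|_*$, and Definition 3 gives $|x|_*\le5\varepsilon\sqrt n\|x\|$. Therefore
$$\mathbb E|(I-T)g|_*\le Cd\varrho\sqrt n+Cd\varepsilon\le CL\varrho\sqrt n.$$

**Passing to a projection.** At most $4\|T\|_{\rm HS}^2\le Cn$ singular values of $T$ exceed $1/2$. By the Courant–Fischer theorem, $(I-T)(I-T)^\top$ has at most that many eigenvalues below $1/4$. Let $F$ be spanned by the corresponding eigenvectors.

The covariance of $(I-T)g$ dominates $Q_F/4$. So $(I-T)g$ has the law of $Q_Fg/2$ plus an independent centered Gaussian vector. By Jensen's inequality,
$$W(Q_FD')=\mathbb E|Q_Fg|_*\le2\,\mathbb E|(I-T)g|_*,$$
which proves (5).

**Iteration.** As long as $A\ge4C_1^2L^3\varepsilon\sqrt n$, (5) halves the width. The projected set is again reduced, so we can repeat the step inside its span. Initially,
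$$W(D')\le5\varepsilon\sqrt n\sqrt{2\log|D'|}\le C\varepsilon n.$$
Thus at most $CL$ steps occur. The orthogonal sum of the removed subspaces has the stated properties. ∎

### C.4 Proof of Theorem 2

Set $\varepsilon=\frac{13}{12}\varepsilon_n(K)$, and cover $K$ by $2^n$ balls of radius $\varepsilon$. Form $D_1$ by choosing one atom from each ball that meets $D$. Every atom is within $2\varepsilon$ of $D_1$. Hence every point of $K$ is within $2\varepsilon$ of $K_1=\operatorname{conv}(D_1\cup-D_1)\subset K$.

**Reducing the radius.** Following [5], choose $v_1,\dots,v_n\in D_1$ successively, each farthest from the span of its predecessors. Call the distances $d_1\ge\dots\ge d_n$, and let $V$ be the span of the chosen atoms.

If $d_n>0$, their symmetric convex hull has $n$-dimensional volume $2^n\prod_jd_j/n!$. It is covered by $2^n$ balls of radius $\varepsilon$, and the unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. Therefore
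$$d_n^n\le n!\,\varepsilon^n(2\pi e/n)^{n/2}.$$
In all cases $d_n\le5\varepsilon\sqrt n$, and every element of $D_1$ is within $d_n$ of $V$. So $D'=Q_V(D_1\cup-D_1\cup\{0\})$ is $(n,\varepsilon)$-reduced, with hull $K'=Q_VK_1$.

**An admissible system.** Take $F$ from Lemma 7, and apply Lemma 5 with $A=CL^3\varepsilon\sqrt n$. The resulting vectors satisfy
$$\ell_i\|Q_Fu_i\|^2\le CnL^6\varepsilon^2,\qquad\ell_i^3\|u_i\|^2\le Cn^4L^2\varepsilon^2.$$
They are therefore $(m,\beta,\varepsilon)$-admissible with $m=CnL^6$ and $\beta=n^{3/2}$. Theorem 1 gives a stable scheme $M'\circ a'$ with at most $CnL^6$ terms and error at most $6\varepsilon$ on $K'$. Its decoder takes values in $V^\perp$.

**The final scheme.** Identify $V$ with a Euclidean space, and define
$$a(f)=\big(P_Vf,\ a'(Q_Vf)\big),\qquad M(x,y)=x+M'(y).$$
By orthogonality, $a$ is 1-Lipschitz and $M$ is $\gamma$-Lipschitz. Each $u_i$ is a combination of at most two atoms of $D$ and a vector of $V$. Thus $\Phi=M\circ a$ uses at most $n+CnL^6$ atoms, and its code has at most $CnL^6$ coordinates.

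For $f\in K$, the point $Q_Vf$ is within $2\varepsilon$ of $K'$. Hence
$$\|f-\Phi(f)\|\le6\varepsilon+2(1+\gamma)\varepsilon\le12\varepsilon=13\,\varepsilon_n(K).\qquad∎$$

## D Price of Stability: Technical Details

### D.1 Proof of Theorem 3

**(a)** Put $\varepsilon=\sqrt{\ell/n}$. If $n<\ell$, the zero map suffices. Otherwise, give all $2N$ signed atoms the level $\ell$. They are $(n,\ell,\varepsilon)$-admissible with $F=\{0\}$.

Let $j=\lceil n/\ell\rceil\le2n/\ell$. Given $f\in K$, sample $j$ signed atoms independently from a convex representation of $f$. Their average has mean squared error at most $1/j\le\varepsilon^2$. So the possible averages form an $\varepsilon$-cover of $K$, and their number is at most
$$\binom{2N+j-1}{j}\le\Big(\frac{3eN}{j}\Big)^j\le e^{2\ell j}\le2^{6n}.$$
Theorem 1 now gives the claim.

**(b)** We use a topological argument of the type in [9]. Let $d=n+1$ and
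$$t=\max\big\{1,\ \min\{d,\lfloor\log_5(N/d)\rfloor\}\big\},$$
so that $t\ge c\min\{n,\ell\}$. Split the coordinates of $\mathbb R^d$ into $b=\lceil d/t\rceil$ blocks of size at most $t$.

If $t=1$, let $D$ be the standard basis. Otherwise, let $D$ be a union of $1/2$-nets of the unit spheres of the blocks, each with at most $5^t$ points. In both cases $|D|\le N$, and $K$ contains the ball of radius $1/2$ in each block. By Cauchy–Schwarz, $K$ contains the ball of radius
$$\varrho=\frac1{2\sqrt b}\ge c\min\{1,\sqrt{\ell/n}\}$$
in $\mathbb R^d$.

Suppose a continuous map $\Phi:K\to\Sigma_n(D)$ has error $\varrho'<\varrho$. For any $y$ with $\|y\|\le\varrho-\varrho'$, the map $f\mapsto y+f-\Phi(f)$ sends $\varrho B$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(f)=y$. Thus $\Sigma_n(D)$ contains a $d$-dimensional ball. This is impossible, because $\Sigma_n(D)$ is a finite union of proper subspaces. ∎

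### D.2 Proof of Corollary 2

Take a $j$-term approximation of $f\in K$ as in the hypothesis. Round its coefficients toward zero to multiples of $\varepsilon/j$. Then replace each atom by a nearest center of a fixed cover of $D$ at radius $\varepsilon/R$. Each operation changes the approximation by at most $\varepsilon$.

The number of possible results is at most
$$(3jR/\varepsilon)^j\,(bR/\varepsilon)^{pj}.$$
Hence $\varepsilon_n(K)\le3\varepsilon$ for some $n\le Cpj\log(2bjR/\varepsilon)$, and Theorem 2 applies. ∎
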